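\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corl}{Corollary}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Weighted Low-rank Matrix Recovery:\\ The Threshold to Within One Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimates of the column and row spaces of a low-rank matrix can be built into nuclear norm minimization through weights. The main result of Daei, Amini and Haddadi is that an expected squared Gaussian distance gives the sample complexity of this program, with a small error that does not depend on the weights. Minimizing that distance therefore tunes the weights. We give a short proof, based on one application of the Gaussian Poincar\'e inequality and no matrix computation. It reduces the error to a single measurement and works for every norm. Two further assertions of their paper, a closed form for the distance and the uniqueness of the best weights, are false as printed. We give counterexamples, an exact formula, a valid closed-form bound and an existence theorem.
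\end{abstract}

\begin{IEEEkeywords}
Matrix sensing, Poincar\'e inequality, Statistical dimension, Weighted nuclear norm.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} matrix sensing, one observes a few linear measurements $y=\mathcal A(X)$ of a matrix $X\in\R^{n\times n}$ of small rank $r\ge1$. The standard decoder returns a matrix of least nuclear norm that fits the data. In applications such as seismic interpolation \cite{aravkin}, one also has estimates $\widetilde{\mathcal U},\widetilde{\mathcal V}$, of dimension $r'\ge r$, of the column and row spaces $\mathcal U,\mathcal V$ of $X$. Daei, Amini and Haddadi \cite{dah} study the program
\[
\mathsf P_w:\quad \min_Z\ f_w(Z):=\|h_w(Z)\|_*\quad\text{s.t.}\quad y=\mathcal A(Z),
\]
where $w=(w_1,w_2,w_3)$ has positive entries, $w_4:=w_2w_3/w_1$, and
\[
h_w(Z)=w_1P_{\widetilde{\mathcal U}}ZP_{\widetilde{\mathcal V}}
+w_2P_{\widetilde{\mathcal U}}ZP_{\widetilde{\mathcal V}^\perp}
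+w_3P_{\widetilde{\mathcal U}^\perp}ZP_{\widetilde{\mathcal V}}
+w_4P_{\widetilde{\mathcal U}^\perp}ZP_{\widetilde{\mathcal V}^\perp}.
\]

\subsection{Motivation}
Let $G$ be an $n\times n$ standard Gaussian matrix, and put
\begin{equation}\label{eq.def}
m_w:=\frac1{n^2}\,\E\inf_{t\ge0}\dist^2(G,t\partial f_w(X)),\qquad
\Psi_t(w):=\E\dist^2(G,t\partial f_w(X)),\qquad
\widehat m_w:=\frac1{n^2}\inf_{t\ge0}\Psi_t(w).
\end{equation}
With Gaussian measurements, $\mathsf P_w$ passes from failure to success at $n^2m_w$ measurements. The central statement of \cite[Proposition 3 and Lemma 1]{dah} is
\begin{equation}\label{eq.old}
\widehat m_w-\frac{2}{n\sqrt{nr}\,c}\le m_w\le\widehat m_w,
\end{equation}
where $c\in[0,1]$ is a product of sines and cosines of principal angles. The definition of $\Psi_t$ in \eqref{eq.def} is the one from which the proofs in \cite{dah} start. Those proofs use adapted bases, QR factorizations, the SVD of $h_w(X)$, and the error estimate of \cite[Theorem 4.3]{almt}. We show that \eqref{eq.old} needs none of these.

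\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Distances between matrices are Frobenius distances. The matrix $P_{\mathcal U}$ projects orthogonally onto $\mathcal U$, the symbol $\oplus$ forms block diagonal matrices, and $\sgn0=0$. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries.

\subsection{Contributions}
\begin{enumerate}
\item \textit{A short proof of the threshold estimate}: We prove \eqref{eq.old} with the smaller error $1/n^2$, for all angles and weights. The entire argument is Appendix \ref{app.gap}.
\item \textit{Evaluating the threshold}: The expression printed for $\Psi_t$ in \cite[Proposition 3]{dah} does not equal \eqref{eq.def}, and \eqref{eq.old} is false if that expression is used. We replace it by an exact formula, which retains one Gaussian expectation, and by a closed-form upper bound. We do not claim a closed form that is tight for all weights.
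\item \textit{Optimal weights}: Minimizers of $\widehat m_w$ are optimal to within one measurement. They exist when no principal angle is $0^\circ$ or $90^\circ$. Contrary to \cite[Section IV]{dah}, they need not be unique up to scaling.
\end{enumerate}

\subsection{Intuition}
In $m_w$ the dilation $t$ is chosen after seeing $G$, whereas in $\widehat m_w$ it is fixed beforehand. The loss from fixing $t$ is a function of $G$ whose square root is $1$-Lipschitz. Give this root a sign, according to whether $t$ is too large or too small for $G$. It remains $1$-Lipschitz, and for some $t$ it has mean zero. For that $t$, the expected loss is a variance, and so is at most one.

\subsection{Roadmap}
Section \ref{sec.pre} collects background. Sections \ref{sec.main} and \ref{sec.weights} state the results on the threshold and the weights, and Section \ref{sec.ex} gives the counterexamples. Earlier work is discussed in Section \ref{sec.rel}, two lemmas are stated in Section \ref{sec.lem}, and Section \ref{sec.con} concludes. Proofs are in the appendices.

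\section{Preliminaries}\label{sec.pre}
\subsection{Principal Angles}\label{sec.angles}
This subsection is needed only for explicit formulas. For those we assume $r+r'\le n$, as the formulas of \cite{dah} do.

By the SVD, $\mathcal U$ and $\widetilde{\mathcal U}$ have orthonormal bases with $\langle u_i,\tilde u_j\rangle=\delta_{ij}\cos\theta_i$, where $\theta_1,\dots,\theta_r$ are the principal angles. Normalize the nonzero vectors among $\tilde u_i-\cos\theta_i\,u_i$ and complete. This gives an orthonormal basis $e_1,\dots,e_n$ such that $e_1,\dots,e_r$ span $\mathcal U$, while $\widetilde{\mathcal U}$ is spanned by
\[
\cos\theta_i\,e_i+\sin\theta_i\,e_{r+i}\quad(1\le i\le r)
\qquad\text{and}\qquad e_{2r+1},\dots,e_{r+r'}.
\]
Use this basis on the column side and the analogous one on the row side. Then $X=\Sigma\oplus0$, where $\Sigma\in\R^{r\times r}$ is invertible but need not be diagonal. Let $\Theta_L,\Theta_R$ be the diagonal matrices of angles on the two sides.

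\subsection{Descent Cones and Statistical Dimension}
Let $f$ be a norm on $\R^N$, let $x\ne0$, and let $g$ be standard Gaussian. The descent cone of $f$ at $x$ has polar $\bigcup_{t\ge0}t\partial f(x)$, and its statistical dimension is \cite[Section 4]{almt}
\[
\delta(f,x)=\E\inf_{t\ge0}\dist^2(g,t\partial f(x)).
\]
Thus $n^2m_w=\delta(f_w,X)$. By \cite[Theorem II]{almt}, minimizing $f$ recovers $x$ from $m$ Gaussian measurements with probability at least $1-\eta$ if $m\ge\delta+\sqrt{8N\log(4/\eta)}$, and with probability at most $\eta$ if $m\le\delta-\sqrt{8N\log(4/\eta)}$. This explains the word threshold, but is not used in our proofs.

\subsection{Standard Facts}
The main theorem uses only the first two facts.
\begin{fact}[{\cite[Theorem 3.16 and Corollary 12.31]{bc}}]\label{f.proj}
Let $S\subseteq\R^N$ be nonempty, closed and convex, and let $p(z)$ be its point nearest to $z$. Then $p$ is continuous, $\langle z-p(z),s-p(z)\rangle\le0$ for $s\in S$, and $\nabla\dist^2(z,S)=2(z-p(z))$.
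\end{fact}
\begin{fact}[{Gaussian Poincar\'e inequality \cite[Section 3.7]{blm}}]\label{f.poin}
If $u:\R^N\to\R$ is $1$-Lipschitz, then $\operatorname{Var}u(g)\le1$.
\end{fact}
\begin{fact}[\cite{watson}]\label{f.nuc}
Let $Q_L,Q_R$ be orthogonal, and let $M$ be invertible with polar factor $O=M(M^TM)^{-1/2}$. The subdifferential of $\|\cdot\|_*$ at $Q_L(M\oplus0)Q_R^T$ is $\{Q_L(O\oplus W)Q_R^T:\|W\|_{\rm op}\le1\}$.
\end{fact}

\section{The Measurement Threshold}\label{sec.main}
\begin{thm}\label{thm.main}
For every $X\ne0$, all subspaces $\widetilde{\mathcal U},\widetilde{\mathcal V}$ and all positive weights,
\[
\widehat m_w-\frac1{n^2}\le m_w\le\widehat m_w .
\]
\end{thm}
This is Lemma \ref{lem.gap} for the norm $f_w$, and is proved in Appendix \ref{app.gap}. It implies \eqref{eq.old}, because $c\le1$ and $r\le n$.

We next express $\Psi_t$ through the angles. Choose positive numbers with $w=(a_La_R,\,a_Lb_R,\,b_La_R)$, for example $(a_L,b_L,a_R,b_R)=(w_1,w_3,1,w_2/w_1)$. Then
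\[
h_w(Z)=AZB,\qquad A=a_LP_{\widetilde{\mathcal U}}+b_LP_{\widetilde{\mathcal U}^\perp},\qquad
B=a_RP_{\widetilde{\mathcal V}}+b_RP_{\widetilde{\mathcal V}^\perp}.
\]
Define the diagonal matrices
\begin{align*}
C_L&=(a_L^2\cos^2\Theta_L+b_L^2\sin^2\Theta_L)^{1/2},\\
S_L&=(a_L^2-b_L^2)\sin\Theta_L\cos\Theta_L\,C_L^{-1},\\
D_L&=a_Lb_LC_L^{-1}\oplus a_LI_{r'-r}\oplus b_LI_{n-r-r'},
\end{align*}
and define $C_R,S_R,D_R$ likewise. Let $O$ be the polar factor of $C_L\Sigma C_R$. Put $k=n-r$ and
\[
M=\begin{bmatrix}C_L\\S_L\\0\end{bmatrix}O\begin{bmatrix}C_R&S_R&0\end{bmatrix}\in\R^{n\times n},
\qquad F=S_LOS_R\oplus0\in\R^{k\times k}.
\]
Thus $F$ is the lower right block of $M$. Let $H$ be a $k\times k$ standard Gaussian matrix.

\begin{prop}\label{prop.formula}
For all $t\ge0$,
\begin{equation}\label{eq.exact}
\Psi_t(w)=r(2n-r)+t^2\big(\|M\|_F^2-\|F\|_F^2\big)
+\E\min_{\|W\|_{\rm op}\le1}\|H-tF-tD_LWD_R\|_F^2 .
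\end{equation}
Let $\xi$ be a uniformly chosen singular value of $H/\sqrt k$, and set $\mu_1(\lambda)=\E[\xi\min(\xi/\lambda,1)]$ and $\mu_2(\lambda)=\E[\min(\xi/\lambda,1)^2]$. Then
\begin{equation}\label{eq.closed}
n^2\widehat m_w\le n^2-\sup_{\lambda>0}
\frac{\big(\mu_1(\lambda)\tr D_L\tr D_R\big)^2}{k\|M\|_F^2+\mu_2(\lambda)\|D_L\|_F^2\|D_R\|_F^2}.
\end{equation}
Equality holds if $F=0$ and $D_L,D_R$ are multiples of the identity. This covers equal weights, and also all weights when $r'=r$ and all angles vanish.
\end{prop}
The proof is in Appendix \ref{app.formula}.

\begin{rem}[Large matrices]
The functions $\mu_1,\mu_2$ depend only on $k$. By the Mar\v{c}enko--Pastur law \cite{mp} and $\E\xi^2=1$, they converge as $k\to\infty$ to the corresponding integrals against the density $\pi^{-1}\sqrt{4-\xi^2}$ on $[0,2]$.
\end{rem}
\begin{rem}[Aligned case]
The computation in \cite{dah} takes the singular vectors of $X$ to be principal vectors. In that case $O=I_r$, and \eqref{eq.exact} involves only the dimensions, the weights and the angles.
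\end{rem}

\section{How to Choose the Weights}\label{sec.weights}
\begin{corl}
If $w^*$ minimizes $\widehat m_w$, then $n^2m_{w^*}\le\inf_wn^2m_w+1$.
\end{corl}
Indeed, Theorem \ref{thm.main} gives $m_{w^*}\le\widehat m_{w^*}\le\widehat m_w\le m_w+n^{-2}$ for every $w$. For an approximate minimizer, the optimization error is added to this bound.

\begin{prop}\label{prop.exist}
If $r+r'\le n$ and all principal angles lie in $(0^\circ,90^\circ)$, then $\widehat m_w$ has a minimizer with positive entries.
\end{prop}
The proof is in Appendix \ref{app.exist}.

\section{Counterexamples}\label{sec.ex}
\subsection{The Printed Closed Form}
Theorem \ref{thm.main} and \eqref{eq.exact} show that, for all weights and angles,
\begin{equation}\label{eq.floor}
n^2m_w\ge r(2n-r)-1 .
\end{equation}
Take $r'=r$, $n=4r$, and all angles zero. The expression in \cite[Proposition 3]{dah} becomes $3r^2+r(tw_1)^2$ plus multiples of terms $\phi(\kappa tw_4,s)$. Here the constants $\kappa>0$ depend only on $r$, and the function $\phi(u,s)$ of \cite{dah} vanishes for $u\ge2$.

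For $t=1$ and $w=(\varepsilon,1,1)$ we have $w_4=1/\varepsilon$, so for small $\varepsilon$ the expression equals $3r^2+r\varepsilon^2$. But \eqref{eq.floor} gives $n^2m_w\ge7r^2-1$. The printed expression is therefore not an upper bound, even asymptotically. Its term $3r^2$ counts only some of the $r(2n-r)$ coordinates on which the subdifferential is constant. The experiments in \cite{dah} accept a relative error of $10^{-2}$, so they do not conflict with \eqref{eq.floor}, which concerns exact recovery.

\subsection{Uniqueness of the Weights}
\begin{prop}\label{prop.two}
Let $n=4$, $X=I_2\oplus0$, and
\[
\widetilde{\mathcal U}=\widetilde{\mathcal V}
=\operatorname{span}(\cos\theta\,e_1+\sin\theta\,e_3,\ \sin\theta\,e_2+\cos\theta\,e_4).
\]
For all small $\theta>0$, the function $\widehat m_w$ has two minimizers that are not proportional.
\end{prop}
The proof is in Appendix \ref{app.two}. In particular, the objective $w\mapsto\Psi_1(w)$ need not have the strict convexity asserted in \cite[Lemma 2]{dah}.

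\section{Related Works and What Differs Here}\label{sec.rel}
The weighted program goes back to Aravkin et al.\ \cite{aravkin}. Eftekhari, Yang and Wakin \cite{eyw} analyzed it using bases adapted to the principal angles, and \cite{multi} allows several weights per subspace. Lemma \ref{lem.sub} below is a direct derivation of the block description in \cite{dah}, with the factor $O$ added.

Bounding the threshold with a fixed dilation originates with Stojnic \cite{stojnic} and was developed in \cite{crpw}. The closest work to our main proof is that of Amelunxen, Lotz, McCoy and Tropp \cite[Theorem 4.3]{almt}. They bound the gap in Lemma \ref{lem.gap} by
\begin{equation}\label{eq.almt}
\frac{2\sup_{s\in\partial f(x)}\|s\|}{f(x/\|x\|)},
\end{equation}
and they ask for an optimal error estimate. The use of the random best dilation and of Gaussian variance bounds for this problem is theirs. Foygel and Mackey \cite[Proposition 1]{fm} obtain an additive error of $6$ for the unsquared distances, under a weak decomposability hypothesis. The later estimate of \cite{dhal} grows with the Gaussian width of the descent cone. Our argument differs in three respects.
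\begin{itemize}
\item It applies the variance bound to the signed square root of the loss itself. No derivative in $t$ is needed, and the minimizer of $\Psi_t$ is never studied. We have not found this device in earlier work on the problem.
\item Its conclusion contains no quantity that depends on $f$. The matrix analysis used in \cite{dah} to estimate \eqref{eq.almt} thus disappears.
\item Its constant is $1$, whereas \eqref{eq.almt} is always at least $2$ by the Cauchy--Schwarz inequality.
\end{itemize}

\section{Useful Lemmas}\label{sec.lem}
\subsection{The Cost of a Fixed Dilation}
\begin{lem}\label{lem.gap}
For every norm $f$ on $\R^N$ and every $x\ne0$,
\[
0\le\inf_{t\ge0}\E\dist^2(g,t\partial f(x))-\delta(f,x)\le1 .
\]
\end{lem}
The proof is in Appendix \ref{app.gap}, where we also show that no smaller constant works for all norms and dimensions.

\subsection{The Weighted Subdifferential}
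\begin{lem}\label{lem.sub}
In the coordinates of Section \ref{sec.angles},
\[
\partial f_w(X)=\{M+(0_{r\times r}\oplus D_LWD_R):\ \|W\|_{\rm op}\le1\}.
\]
\end{lem}
The proof is in Appendix \ref{app.formula}.

\section{Conclusion}\label{sec.con}
The expected squared distance to the best dilate of the subdifferential determines the statistical dimension to within one. For weighted matrix sensing, this justifies tuning the weights by minimizing \eqref{eq.exact}. The minimizer can fail to be unique, and no weights bring the threshold for exact recovery below $r(2n-r)-1$.

\begin{thebibliography}{99}
\bibitem{aravkin} A. Aravkin, R. Kumar, H. Mansour, B. Recht, and F. J. Herrmann, ``Fast methods for denoising matrix completion formulations, with applications to robust seismic data interpolation,'' \emph{SIAM J. Sci. Comput.}, vol. 36, 2014.
\bibitem{dah} S. Daei, A. Amini, and F. Haddadi, ``Optimal weighted low-rank matrix recovery with subspace prior information,'' arXiv:1809.10356, 2018.
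\bibitem{almt} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol. 3, 2014.
\bibitem{bc} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{watson} G. A. Watson, ``Characterization of the subdifferential of some matrix norms,'' \emph{Linear Algebra Appl.}, vol. 170, 1992.
\bibitem{mp} V. A. Mar\v{c}enko and L. A. Pastur, ``Distribution of eigenvalues for some sets of random matrices,'' \emph{Math. USSR-Sb.}, vol. 1, 1967.
\bibitem{eyw} A. Eftekhari, D. Yang, and M. B. Wakin, ``Weighted matrix completion and recovery with prior subspace information,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
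\bibitem{multi} H. S. Fazael Ardakani, S. Daei, and F. Haddadi, ``Multi-weight nuclear norm minimization for low-rank matrix recovery in presence of subspace prior information,'' arXiv:2005.10878, 2020.
\bibitem{stojnic} M. Stojnic, ``Various thresholds for $\ell_1$-optimization in compressed sensing,'' arXiv:0907.3666, 2009.
\bibitem{crpw} V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{fm} R. Foygel and L. Mackey, ``Corrupted sensing: Novel guarantees for separating structured signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{dhal} S. Daei, F. Haddadi, A. Amini, and M. Lotz, ``On the error in phase transition computations for compressed sensing,'' arXiv:1806.10583, 2018.
\end{thebibliography}

\appendices
\section{Proof of Lemma \ref{lem.gap} and Theorem \ref{thm.main}}\label{app.gap}
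\begin{proof}
The set $K=\partial f(x)$ is nonempty, compact and convex, and $\langle s,x\rangle=f(x)>0$ for $s\in K$. Hence $\mathcal C=\bigcup_{t\ge0}tK$ is a closed convex cone. Let $p=p(z)$ and $p_t=p_t(z)$ be the points of $\mathcal C$ and $tK$ nearest to $z$, and put
\[
\Delta_t(z)=\|z-p_t\|^2-\|z-p\|^2\ge0,\qquad \tau(z)=\langle p,x\rangle/f(x)\ge0 .
\]
The gap to be bounded is $\inf_t\E\Delta_t(g)$. The function $\tau$ is continuous and $p\in\tau(z)K$. Therefore $\Delta_t(z)=0$ whenever $\tau(z)=t$.

\textit{The square root is Lipschitz.} Since $p_t\in\mathcal C$, Fact \ref{f.proj} gives
\begin{equation}\label{eq.key}
\Delta_t=\|p-p_t\|^2+2\langle z-p,p-p_t\rangle\ge\|p-p_t\|^2=\tfrac14\|\nabla\Delta_t\|^2 .
\end{equation}
So the gradient of $\sqrt{\Delta_t+\varepsilon}$ has norm at most $1$ for every $\varepsilon>0$. Letting $\varepsilon\to0$ shows that $\sqrt{\Delta_t}$ is $1$-Lipschitz.

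\textit{So is the signed square root.} Let
\[
u_t(z)=\sgn(t-\tau(z))\sqrt{\Delta_t(z)},\qquad\text{so that}\qquad u_t^2=\Delta_t .
\]
If $u_t(y)u_t(z)\ge0$, the previous step gives $|u_t(y)-u_t(z)|\le\|y-z\|$. Otherwise the segment $[y,z]$ contains a point $v$ with $\tau(v)=t$. Then $\Delta_t(v)=0$, so $|u_t(y)-u_t(z)|\le\|y-v\|+\|v-z\|=\|y-z\|$.

\textit{Some $t$ makes the mean zero.} For fixed $z$, the function $\Delta_t(z)$ is continuous in $t$ and vanishes at $t=\tau(z)$. Hence $u_t(z)$ is continuous in $t$. Also $u_t(0)=t\rho$, where $\rho=\dist(0,K)>0$, and so $|u_t(g)-t\rho|\le\|g\|$. It follows that $\E u_t(g)$ is continuous in $t$, by dominated convergence, and tends to $+\infty$. Since $u_0\le0$, there is $t\ge0$ with $\E u_t(g)=0$. For this $t$, Fact \ref{f.poin} yields
\[
\E\Delta_t(g)=\operatorname{Var}u_t(g)\le1 .
\]
This proves the lemma. The linear map $h_w$ is invertible, so $f_w$ is a norm, and the theorem follows on dividing by $n^2$.
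\end{proof}

\begin{rem}[Sharpness]
On $\R\times\R^N$, take $f(z_0,z')=|z_0|+\beta\|z'\|$ with $0<\beta\le1$, and $x=(1,0)$. Write $g=(g_0,g')$ and $R=\|g'\|$. Then $\dist^2(g,tK)=(g_0-t)^2+(R-\beta t)_+^2$, so $\tau(g)=(g_0+\beta R)/(1+\beta^2)$ when $|g_0|\le\beta R$. Comparing first coordinates in \eqref{eq.key} gives $\Delta_t\ge(\tau-t)^2$. By the symmetry of $g_0$,
\[
\inf_t\E\Delta_t(g)\ge(1+\beta^2)^{-2}\,\E\big[g_0^2\,\mathbf 1\{|g_0|\le\beta R\}\big].
\]
The right side tends to $1$ if we let $N\to\infty$ and then $\beta\to0$.
\end{rem}

\section{Proof of Lemma \ref{lem.sub} and Proposition \ref{prop.formula}}\label{app.formula}
\begin{proof}[Proof of Lemma \ref{lem.sub}]
Split $I_n=[U\ \ U_\perp]$ after $r$ columns. On the plane spanned by $e_i,e_{r+i}$, the matrix $A$ has eigenvectors $(\cos\theta_i,\sin\theta_i)$ and $(-\sin\theta_i,\cos\theta_i)$, with eigenvalues $a_L$ and $b_L$. On the remaining coordinates it equals $a_LI_{r'-r}\oplus b_LI_{n-r-r'}$. Hence
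\[
A^2UC_L^{-1}=\begin{bmatrix}C_L\\S_L\\0\end{bmatrix},\qquad U_\perp^TA^{-2}U_\perp=D_L^{-2}.
\]
These identities show that $Q_L=[AUC_L^{-1}\ \ A^{-1}U_\perp D_L]$ is orthogonal. Define $Q_R$ from $B$ in the same way. Then $AXB=Q_L(C_L\Sigma C_R\oplus0)Q_R^T$. By Fact \ref{f.nuc} and the chain rule, $\partial f_w(X)$ consists of the matrices
\[
AQ_L(O\oplus W)(BQ_R)^T=M+(0\oplus D_LWD_R),\qquad\|W\|_{\rm op}\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.formula}]
The change of coordinates preserves the law of $G$. By Lemma \ref{lem.sub}, every element of $t\partial f_w(X)$ agrees with $tM$ on the $r(2n-r)$ entries outside the lower right block. These entries contribute the first two terms of \eqref{eq.exact}, and the block contributes the third.

For \eqref{eq.closed}, take $W$ with the singular vectors of $H$ and singular values $\min(\sigma_i(H)/(\lambda\sqrt k),1)$. The law of $(H,W)$ is invariant under negation and under permutations of rows or columns. Hence
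\[
\E W_{ij}=0,\qquad \E H_{ij}W_{ij}=\mu_1/\sqrt k,\qquad \E W_{ij}^2=\mu_2/k .
\]
Expanding the square in \eqref{eq.exact} gives
\[
\Psi_t(w)\le n^2-\frac{2t\mu_1}{\sqrt k}\tr D_L\tr D_R
+t^2\Big(\|M\|_F^2+\frac{\mu_2}k\|D_L\|_F^2\|D_R\|_F^2\Big).
\]
Minimizing over $t$ and $\lambda$ proves \eqref{eq.closed}.

Finally, let $F=0$, $D_L=d_LI$ and $D_R=d_RI$. Projection onto an operator norm ball truncates the singular values. So for each $t>0$, our $W$ with $\lambda=td_Ld_R/\sqrt k$ attains the minimum in \eqref{eq.exact}. This gives equality.
\end{proof}

\section{Proof of Proposition \ref{prop.exist}}\label{app.exist}
\begin{proof}
Scale factors can be absorbed into $t$, so we may assume $a_L^2+b_L^2=a_R^2+b_R^2=1$. Allow these four parameters to be nonnegative. By the hypothesis on the angles, $C_L$ and $C_R$ stay uniformly invertible. The right side of \eqref{eq.exact} is therefore continuous in the parameters and in $t$. It is at least $t^2\|C_LOC_R\|_F^2$, so it attains its minimum. By \eqref{eq.closed}, this minimum is less than $n^2$. Hence $t>0$, $D_L\ne0$ and $D_R\ne0$ at a minimizer.

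Suppose that $a_Lb_L=0$ there, so that $(D_L)_{11}=0$. Let $W$ be the unique minimizer in \eqref{eq.exact} that vanishes in the zero rows of $D_L$ and the zero columns of $D_R$. The event $\mathcal E=\{\|W\|_{\rm op}\le\frac12\}$ contains a neighborhood of $H=tF$, so it has positive probability. Fix $j$ with $(D_R)_{jj}>0$.

Raise the vanishing parameter to $\varepsilon$, again allowing the scale to be absorbed into $t$. The matrices $M$ and $F$ are smooth in the squared parameters, so they change by $O(\varepsilon^2)$. The nonzero entries of $D_L$ do not change, and $(D_L)_{11}$ becomes $\gamma\varepsilon+O(\varepsilon^3)$ with $\gamma>0$. On $\mathcal E$, replace the zero entry $W_{1j}$ by $\frac12\sgn((H-tF)_{1j})$. This keeps $W$ feasible and changes the objective by
\[
-t\gamma\varepsilon\,(D_R)_{jj}\,\E\big[|(H-tF)_{1j}|\mathbf 1_{\mathcal E}\big]+O(\varepsilon^2).
\]
This is negative for small $\varepsilon$, a contradiction. So $a_Lb_L>0$, and by symmetry $a_Rb_R>0$.
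\end{proof}

\section{Proof of Proposition \ref{prop.two}}\label{app.two}
\begin{proof}
A minimizer exists by Proposition \ref{prop.exist}. Transposition fixes $X$ and exchanges $w_2$ with $w_3$. Conjugation by the orthogonal map $e_1\leftrightarrow e_2$, $e_3\leftrightarrow-e_4$ fixes $X$ and exchanges $\widetilde{\mathcal U}$ with $\widetilde{\mathcal U}^\perp$, so it reverses $(w_1,w_2,w_3,w_4)$. Both operations preserve $\widehat m_w$ and the sum of the four weights. A minimizer that is unique up to scaling must therefore have $w_1=w_4$ and $w_2=w_3$. Since $w_1w_4=w_2w_3$, all its weights are equal. It remains to show that equal weights are not optimal.

\textit{Equal weights.} The largest singular value of the $2\times2$ matrix $H$ is
\[
\sigma=\tfrac12\sqrt{(H_{11}+H_{22})^2+(H_{12}-H_{21})^2}
+\tfrac12\sqrt{(H_{11}-H_{22})^2+(H_{12}+H_{21})^2}.
\]
Thus $\sigma=(R_1+R_2)/\sqrt2$, where $R_1,R_2$ are independent chi variables with two degrees of freedom. It follows that $q^2:=\E\sigma^2=2+\pi/2$. By \eqref{eq.exact} and Minkowski's inequality, for all $t$ and $\theta$,
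\[
\Psi_t(1,1,1)\ge12+2t^2+\E(\sigma-t)_+^2\ge12+2t^2+(q-t)_+^2\ge12+\tfrac23q^2>14.38 .
\]

\textit{Unequal weights.} At $\theta=0$, formula \eqref{eq.exact} reads
\[
\Psi_1(w)=12+w_1^2+w_4^2+\E\min_{\|W\|_{\rm op}\le1}
\left\|H-\begin{bmatrix}w_4W_{11}&w_3W_{12}\\w_2W_{21}&w_1W_{22}\end{bmatrix}\right\|_F^2 .
\]
Take $w_1=w_4=s:=1/\sqrt{2\pi}$, $w_3=L$ and $w_2=s^2/L$. Use the feasible matrix
\[
W=\frac1{1+|H_{12}|/L}\begin{bmatrix}\sgn H_{11}&H_{12}/L\\0&\sgn H_{22}\end{bmatrix}.
\]
By dominated convergence,
\[
\limsup_{L\to\infty}\Psi_1(w)\le12+2s^2+2\,\E(|H_{11}|-s)^2+1=15-\frac2\pi<14.37 .
\]
Fix $L$ with $\Psi_1(w)<14.37$. Formula \eqref{eq.exact} is continuous in the angles, so this inequality persists for small $\theta>0$. Hence equal weights are not optimal.
\end{proof}

\end{document}
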